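\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\def\T{\mathrm{\scriptstyle T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{sp}}

\begin{document}
\title{The sample size needed for sparse sliced inverse regression in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse sliced inverse regression estimates the central subspace when only $s$ of $d$ covariates are active. Under the classical condition that the inverse regression curve has variation at most $n^{1/4}$, the guarantee for the convex estimator of Tan et al.\ (2018) requires a sample size $n$ of order $(s/\lambda)^2\log d$, where $\lambda$ is the smallest non-zero generalized eigenvalue. We show that $\min\{s^{10/7}\lambda^{-12/7},(s/\lambda)^{8/5}\}$ observations suffice in polynomial time, up to logarithmic factors, and we reduce the bound on the subspace distance by a factor of order at least $s^{1/2}$. The estimator adapts to the sparsity, the eigenvalue and the variation, and recovers the dimension of the subspace. Under the bipartite planted clique conjecture, the exponents in the sample size cannot be lowered. For fixed $\lambda$, polynomial-time estimation thus needs about $s^{10/7}$ observations, while exhaustive search needs only about $s$.
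\end{abstract}

\section{Introduction}
Suppose that we observe $n$ independent copies of a response $y\in\RR$ and a covariate vector $x\in\RR^d$, where $d\ge n\ge3$. The central subspace $\cV$ is the smallest subspace such that $y$ and $x$ are independent given the projection of $x$ onto it. We write $K$ for its dimension and suppose that it involves at most $s$ covariates. The error of an estimator $\hat\cV$ is measured by $D(\cV,\hat\cV)=\|P_{\cV}-P_{\hat\cV}\|_\F$, where $P_\cV$ is the orthogonal projection onto $\cV$.

Sliced inverse regression \citep{li1991} recovers $\cV$ from the curve $m(y)=E(x\mid y)$. Its classical theory lets the variation of this curve over $n$ points grow almost as fast as $n^{1/4}$ \citep{hsing1992,zhu1995}. \citet{tan2018} carried that condition to high dimensions. Their Theorem~1 shows that a convex relaxation satisfies
\begin{equation}\label{eq:old}
D(\cV,\hat\cV)\le \frac{Cs}{\lambda}\Bigl(\frac{\log d}{n}\Bigr)^{1/2}
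\qquad\text{when}\qquad n>C\Bigl(\frac s\lambda\Bigr)^2\log d
\end{equation}
and $K<\min(s,\log d)$. Here $\lambda$ is the $K$th generalized eigenvalue of $\mathrm{cov}\{m(y)\}$ relative to $\mathrm{cov}(x)$.

Faster rates have since been obtained. \citet{lin2021} and \citet{huang2023} studied the minimax rate $[s\{K+\log(ed/s)\}/(n\lambda)]^{1/2}$. \citet{lin2019} proposed a lasso estimator and proved its optimality in settings with $d=o(n^2\lambda^2)$. \citet{tan2020} gave a tractable rate-optimal estimator, and pointed to a possible trade-off between statistical and computational performance. \citet{zhang2023} used random projections, and \citet{zeng2024} proposed a convex program that also selects $K$. These results either fix the discretization of the response or impose a stability condition under which a few slices retain the signal. The variation condition gives no such guarantee, since it admits curves for which the number of slices must be a power of $n$. To our knowledge, the requirement in \eqref{eq:old} has not been lowered under that condition.

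In this paper, we determine how far it can be lowered. Let
\begin{equation}\label{eq:nstar}
n_*=\min\bigl\{s^{10/7}\lambda^{-12/7},\ (s/\lambda)^{8/5}\bigr\}.
\end{equation}
We construct a polynomial-time estimator that succeeds once $n$ exceeds $n_*$ by logarithmic factors. Its error bound is at most $Cs^{-1/2}$ times that in \eqref{eq:old}. It is not given $K$, and it recovers $K$ with high probability. We then show that success with polynomially fewer observations would refute the bipartite planted clique conjecture of \citet{brennan2020}. Both results are proved for a general bound on the variation.

\section{A Review of Sliced Inverse Regression}
\subsection{Scores and the inverse regression curve}
Let $x$ have mean zero and covariance matrix $\Sigma$, and let $V\in\RR^{d\times K}$ be a basis of $\cV$ with $V^\T\Sigma V=I_K$. The linearity condition asks that $E(x\mid V^\T x)$ be linear in $V^\T x$. It implies \citep[Theorem 3.1]{li1991} that
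\begin{equation}\label{eq:curve}
m(y)=\Sigma V\theta(y),\qquad \theta(y)=E(V^\T x\mid y).
\end{equation}
The $K$ leading generalized eigenvalues are the eigenvalues of $E(\theta\theta^\T)$, and are at most one.

We call any transformation $f(y)$ a score. By \eqref{eq:curve}, the linear regression of $f(y)$ on $x$ has coefficient matrix $VE(\theta f^\T)$, whose columns lie in $\cV$. Once $K$ scores correlated with $\theta$ are available, what remains is a sparse linear regression. This view is due to \citet{chen1998}. It was used in high dimensions by \citet{lin2019}, and by \citet{gao2017} for canonical correlation analysis.

\subsection{Slicing a rough curve}\label{sec:heur}
The following informal calculation explains the exponents. A typical active covariate has $E\{m_j(y)^2\}$ of order $\lambda/s$. With $H$ slices, a product of two independent sets of slice means detects a signal of order $H^{1/2}/n$. This suggests that $n$ should be of order $(s/\lambda)H^{1/2}$.

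Suppose that $m$ has variation $M$ in the $\ell_\infty$ norm. Equal slices retain the signal when their number is a large multiple of either
\begin{equation}\label{eq:h}
h_1=\frac{M\{s\log(e/\lambda)\}^{1/2}}{\lambda}\qquad\text{or}\qquad h_2=\frac{M^2s}{\lambda}.
\end{equation}
When $\lambda$ is small, the curves that need so many slices consist of a few narrow peaks. These can be located from single covariates, so fine slices are needed only near them. The number of slices then falls to the order of
\begin{equation}\label{eq:H}
H=\min\bigl\{h_1,\ h_2^{2/3}(\log d)^{1/3}\bigr\}.
\end{equation}
Solving $n=(s/\lambda)H^{1/2}$ with $M=n^{1/4}$ and ignoring logarithms gives \eqref{eq:nstar}. The second branch corresponds to the detection rate for one function of inhomogeneous smoothness \citep{lepski1999}.

\section{Sparse Sliced Inverse Regression with Adaptive Slices}
\subsection{Problem formulation}
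Our proposal has four steps. We choose the slices, select a small set of covariates, learn scores from that set, and regress the scores on all $d$ covariates. The selected set need not contain the active covariates. It only has to carry enough of the curve $m$ for the scores to be learned.

Several ingredients have precedents. Data-driven slices were used for testing by \citet{jiang2015}. Screening and forward selection for inverse regression appear in \citet{lin2018} and \citet{yu2016}, and our analysis of the selection step follows the contraction argument for greedy methods in \citet{shalev2010}. The last step is a grouped version of the selector of \citet{candes2007}.

For a matrix $A$, let $A_j$ be its $j$th row, $A_S$ its rows indexed by $S$, and $\sigma_k(A)$ its $k$th singular value. Vectors and matrices indexed by $S$ are padded with zeros where needed. Within a batch of observations, $\bar x_I$ is the mean of the $x_i$ with $y_i\in I$, and $\hat\Sigma$ is the mean of the $x_ix_i^\T$. Ties in $y$ are broken by attaching an independent uniform variable to each observation.

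\subsection{The algorithm}
Algorithm~\ref{alg} takes trial values of $(s,\lambda,M)$. It uses the quantities $\kappa$ and $s_0$ of Assumption~\ref{ass:design} below. The constants $C_1,C_2,C_3$ depend only on $\kappa$, and are chosen sufficiently large in that order. Put $J=\lceil C_1\log n\rceil$. We divide the sample into six batches $\cD_1,\ldots,\cD_6$ of size $\lfloor n/12\rfloor$ and $4J$ small batches of size $\lfloor n/(8J)\rfloor$.

\begin{algo}\label{alg}
Compute $h_1,h_2$ and $H$ from \eqref{eq:h} and \eqref{eq:H}.
\begin{enumerate}
\item Put $H_0=\lceil H\rceil$, $r=\lceil C_1\min(h_1,h_2)/H_0\rceil$ and $H_1=rH_0$. Form $H_1$ fine slices from equally spaced sample quantiles of $y$ in $\cD_1$, and group them into $H_0$ coarse slices of $r$ consecutive fine slices. If $H=h_1$, split every coarse slice into its fine slices. Otherwise, split a coarse slice $I$ if and only if, in $\cD_2$,
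\begin{equation}\label{eq:split}
\max_{i\le r}\ \frac{i}{H_1}\|\bar x_{I(i)}-\bar x_I\|_\infty>\tau,\qquad \tau=\frac{\lambda}{C_1sM},
\end{equation}
where $I(i)$ is the union of the first $i$ fine slices of $I$. Call the resulting slices $I_1,I_2,\ldots$, and let $w_h$ be the number of fine slices in $I_h$ divided by $H_1$. For any later batch, let $\hat\Gamma$ be the matrix with columns $w_h^{1/2}\bar x_{I_h}$.

\item Start with $S=\emptyset$ and repeat the following $J$ times. Compute $\hat\Sigma,\hat\Sigma',\hat\Gamma,\hat\Gamma'$ from four unused small batches. With $e_j$ the $j$th coordinate vector, put
\[
a_j=e_j-\hat\Sigma_{SS}^{-1}\hat\Sigma'_{Sj},\qquad Q_j=a_j^\T\hat\Gamma(\hat\Gamma')^\T a_j\qquad(j=1,\ldots,d).
\]
Add to $S$ the indices of the $s$ largest $Q_j$.

\item Compute $\hat\Gamma,\hat\Gamma'$ from $\cD_3,\cD_4$, and let $\hat A$ be the symmetric part of $\hat\Gamma_S(\hat\Gamma'_S)^\T$. Let $\hat K$ be the number of its eigenvalues that are at least $\lambda/(16\kappa)$. Let $W$ contain the corresponding eigenvectors, scaled so that $W^\T\hat AW=I_{\hat K}$. Using $\cD_5$, define $\hat f(y)=W^\T\bar x_{I_h}$ for $y\in I_h$.

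\item From $\cD_6$, compute $\hat\Sigma$ and the mean $\hat Z$ of the $x_i\hat f(y_i)^\T$. Let $\hat B$ solve the convex problem
\begin{equation}\label{eq:convex}
\underset{B\in\RR^{d\times\hat K}}{\mathrm{minimize}}\ \sum_{j=1}^d\|B_j\|_2\quad\text{subject to}\quad \max_j\|(\hat\Sigma B-\hat Z)_j\|_2\le\rho,
\end{equation}
where
\[
\rho^2=C_2\,\frac{\hat K+\log d}{n}\Bigl\{\log\frac e\lambda+\frac{H(\log n)^2}{n\lambda}\Bigr\}.
\]
\end{enumerate}
The trial is discarded if Step 1 gives more than $4C_1^2H$ slices, if $\hat K=0$, or if some quantity above is undefined.
\end{algo}

\subsection{Tuning parameter selection}\label{sec:tuning}
Call $(s,\lambda,M)$ admissible if its entries are integer powers of two with $s\ge1$, $\lambda\le1$, $(\lambda/s)^{1/2}\le M\le2n^{1/4}$, $C_3s\log n\le s_0$ and
\begin{equation}\label{eq:adm}
n\ge C_3(\log n)^2\,\frac s\lambda\bigl\{\log d+(H\log d)^{1/2}\bigr\}.
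\end{equation}
There are $O\{(\log n)^3\}$ admissible triples, and we run Algorithm~\ref{alg} for each. Among the trials with the largest $\hat K$, we keep one that maximizes $\sigma_{\hat K}(\hat B)/\rho$. The estimator $\hat\cV$ is the column space of its $\hat B$. The computation consists of sorting, linear algebra and second-order cone programs, so it takes time polynomial in $n$ and $d$.

\section{Theoretical Results}
All of $n,d,s,K,\lambda$ and $M$ may vary. We use three assumptions.

\begin{assumption}\label{ass:model}
The covariates have mean zero and satisfy the linearity condition. The matrix $V$ has at most $s$ non-zero rows, and $E(\theta\theta^\T)\succeq\lambda I_K$ with $\lambda>0$.
\end{assumption}

\begin{assumption}\label{ass:design}
Every unit vector $v$ with at most $s_0$ non-zero entries satisfies $v^\T\Sigma v\ge1/\kappa$ and $E\exp\{(v^\T x)^2/\kappa\}\le2$. The value $s_0=\infty$ is allowed.
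\end{assumption}

\begin{assumption}\label{ass:var}
For all $t_1\le\cdots\le t_n$, $\ \sum_{i=2}^n\|m(t_i)-m(t_{i-1})\|_\infty\le M$.
\end{assumption}

These are the conditions on which the proof of \eqref{eq:old} rests. That proof uses Assumption~\ref{ass:var} with $M=o(n^{1/4})$. Its sparse eigenvalue condition is stated at order $s$ and applied at an order proportional to $s^2$, whereas we need order $s\log n$.

Call an admissible triple correct if Assumptions~\ref{ass:model} and~\ref{ass:var} hold with its values and $n\ge C_3(\log n)^2sK/\lambda$. In the next three lemmas, we suppose that Assumption~\ref{ass:design} holds and that a correct triple exists, and we denote its first entry by $s_*$. The lemmas hold for all the triples concerned on one event of probability at least $1-d^{-1}-\exp(-n^{1/17})$. The first shows that the slices retain half of the signal.

\begin{lemma}\label{lem:slice}
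For a correct triple, Step 1 gives at most $4C_1^2H$ slices. If $\tilde\theta$ is the conditional mean of $V^\T x$ given the slice, then $E(\tilde\theta\tilde\theta^\T)\succeq(\lambda/2)I_K$.
\end{lemma}

Let $\Gamma$ be the matrix with columns $w_h^{1/2}E(x\mid y\in I_h)$. The second lemma shows that the selected covariates carry all $K$ components of the curve.

\begin{lemma}\label{lem:select}
For a correct triple, Step 2 returns a set $S$ with $\sigma_K(\Gamma_S)^2\ge\lambda/(8\kappa)$.
\end{lemma}

The third lemma controls the convex problem even when the trial values are wrong, which is what makes adaptation possible.

\begin{lemma}\label{lem:score}
Let $B^*=VE(\theta\hat f^\T)$, with $\hat f$ held fixed. There are $c,C>0$, depending only on $\kappa$, with the following properties.
\begin{enumerate}
\item[(i)] Every trial that is not discarded has $\hat K\le K$ and $\|\hat B-B^*\|_\F\le Cs_*^{1/2}\rho$.
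\item[(ii)] A correct triple is not discarded, and has $\hat K=K$ and $\sigma_K(\hat B)\ge c\lambda^{1/2}$.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $\kappa$, for which the following holds. Let Assumptions~\ref{ass:model}--\ref{ass:var} hold with $s_0\ge Cs\log n$ and $(\lambda/s)^{1/2}\le M\le n^{1/4}$, and let $H$ be given by \eqref{eq:H}. If
\begin{equation}\label{eq:n}
n\ge C(\log n)^2\,\frac s\lambda\bigl\{K+\log d+(H\log d)^{1/2}\bigr\},
\end{equation}
then, with probability at least $1-d^{-1}-\exp(-n^{1/17})$, the estimator of \S~\ref{sec:tuning} has dimension $K$ and
\begin{equation}\label{eq:rate}
D(\cV,\hat\cV)^2\le C\,\frac{s(K+\log d)}{n\lambda}\Bigl\{\log\frac e\lambda+\frac{H(\log n)^2}{n\lambda}\Bigr\}.
\end{equation}
\end{theorem}

Taking $M=n^{1/4}$ gives a direct comparison with \eqref{eq:old}.

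\begin{corollary}\label{cor}
Let Assumptions~\ref{ass:model}--\ref{ass:var} hold with $M=n^{1/4}$, $s_0\ge Cs\log n$ and $K\le\log d$. Suppose that either
\begin{enumerate}
\item[(a)] $n\ge Cn_*(\log d)(\log n)^3$, or
\item[(b)] $n\ge C(s/\lambda)^2\log d$ and $\log d\le n/(\log n)^4$.
\end{enumerate}
Then, with the probability in Theorem~\ref{thm:upper},
\[
D(\cV,\hat\cV)\le\frac{Cs^{1/2}}{\lambda}\Bigl(\frac{\log d}{n}\Bigr)^{1/2}\bigl\{\lambda\log(e/\lambda)+n^{-1/7}\bigr\}^{1/2}.
\]
\end{corollary}

The last factor is at most $2^{1/2}$, so the bound improves \eqref{eq:old} by a factor of order at least $s^{1/2}$. Case (a) is the new range of sample sizes. Case (b) shows that the old range is covered unless $\log d$ is almost as large as $n$.

\begin{remark}
If $H\le s^2\log d$, or if $\lambda$ is fixed, then \eqref{eq:n} makes the second term in braces in \eqref{eq:rate} bounded. The bound then has the order of the minimax rate quoted in \S~1, apart from $\log(e/\lambda)$ and the replacement of $\log(ed/s)$ by $\log d$. No bound on the ratio of the generalized eigenvalues is needed, and $K$ may exceed $\log d$.
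\end{remark}

\section{A Computational Lower Bound}
We now show that the term $(s/\lambda)H^{1/2}$ in \eqref{eq:n} is needed in polynomial time. As in \citet{berthet2013}, we argue by reduction from a problem believed to be hard. We use the $k$-part bipartite planted clique conjecture of \citet{brennan2020}. Operations on real numbers, and draws from the normal and uniform distributions, count as single steps.

\begin{conjecture}\label{conj}
Let $g,d\to\infty$, each bounded by a power of the other. Let $k$ divide $g$, with $k=o(g^{1/2})$, and let $s=o(d^{1/2})$. Divide the rows of a $g\times d$ matrix into $k$ consecutive groups of equal size. Under the null hypothesis, the entries are independent fair bits. Under the alternative, one row from each group and a set of $s$ columns are also chosen uniformly at random, and the resulting submatrix is filled with ones. No randomized polynomial-time test has both error probabilities tending to zero.
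\end{conjecture}

Let $\bar H=\min\{Ms^{1/2}/\lambda,(M^2s/\lambda)^{2/3}\}$, which is $H$ without its logarithms.

\begin{theorem}\label{thm:lower}
Let $s\to\infty$, with $n$, $d$ and $1/\lambda$ bounded by a power of $s$, $\lambda\le1/2$ and $1\le M\le n^{1/4}$. Suppose that, for some fixed $\eta>0$,
\[
d\ge s^{2+\eta},\qquad n\le s^{-\eta}(s/\lambda)\bar H^{1/2}.
\]
If Conjecture~\ref{conj} holds, then no randomized polynomial-time estimator satisfies $\pr\{D(\cV,\hat\cV)\le1/2\}\to1$ uniformly over the distributions that obey Assumptions~\ref{ass:model}--\ref{ass:var} with $K=1$, $\kappa=8$, $s_0=\infty$ and $|y|\le1$. This remains true if $s$, $\lambda$ and $M$ are known.
\end{theorem}

For $M=n^{1/4}$, and also for $M=n^{1/4}/\log n$, the condition on $n$ holds for large $s$ whenever $n\le s^{-2\eta}n_*$. The exponents in \eqref{eq:nstar} are therefore sharp under the conjecture. For curves of bounded variation, $M=1$, the two theorems give the threshold $\min\{s^{5/4}\lambda^{-3/2},(s/\lambda)^{4/3}\}$. The next result shows that, for fixed $\lambda$, the obstacle is purely computational.

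\begin{proposition}\label{prop}
Let Assumptions~\ref{ass:model}--\ref{ass:var} hold with known $s$ and $\lambda$, and with $M=n^{1/4}$. There is a constant $C$, depending on $\kappa$ and $\lambda$, such that if $s_0\ge Cs$ and $n\ge Cs(K+\log d)(\log n)^2$, then an estimator based on exhaustive search satisfies $D(\cV,\hat\cV)^2\le Cs(K+\log d)/n$ with the probability in Theorem~\ref{thm:upper}.
\end{proposition}

\section{Discussion}
We have shown that the variation of the inverse regression curve governs the sample size needed for tractable estimation. Under the classical condition the requirement grows more slowly than $s^2$, and under Conjecture~\ref{conj} it grows faster than $s$. This gives a precise instance of the trade-off raised by \citet{tan2020}.

The upper bound is unconditional. The lower bound rests on a conjecture, and matches the upper bound in its exponents but not in its logarithmic factors. For very weak signals the second term in \eqref{eq:rate} can dominate, and we do not claim that this term is optimal. Finally, the sample splitting and the constants were chosen for the proofs, and we have not studied the method numerically. It would be useful to have a version that reuses the data.

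\appendix
\section{Proof of Lemma~\ref{lem:slice}}
\subsection{Conventions and the slice means}
Write $\ell=\log d$ and $L=\log n\le\ell$. Constants $c,C$ depend only on $\kappa,C_1,C_2$. The symbol $\epsilon$ denotes a quantity that can be made as small as we wish by increasing $C_3$. For a function of $y$, $\|\cdot\|_{L_p}$ is its $L_p$ norm. Assumption~\ref{ass:design} implies $v^\T\Sigma v\le\kappa$ for the vectors that it covers.

For an admissible triple, $\log(e/\lambda)\le L$, and \eqref{eq:adm} gives $h_1\le2n^{1/4}L^{1/2}s/\lambda\le n^{5/4}H^{-1/2}$. Since $1\le\min(h_1,h_2)^{2/3}\le H\le h_1$, it follows that
\begin{equation}\label{eq:sizes}
H\le n^{5/6},\qquad \min(h_1,h_2)\le n^{15/16},\qquad H_1\le Cn^{15/16}.
\end{equation}
Let $\Omega$ be the event that, for every admissible triple, each fine slice has probability between $1/(2H_1)$ and $2/H_1$, and receives between half and twice its expected count in each batch after $\cD_1$. The slice probabilities are spacings of uniform order statistics, and the counts are conditionally binomial. Binomial tail bounds and \eqref{eq:sizes} give
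\[
\pr(\Omega^c)\le CnL^4\exp(-cn^{1/16}/L)\le\exp(-n^{1/17}),
\]
because $n\ge C_3$ is large. On $\Omega$, $\pi_h=\pr(y\in I_h)$ is within a factor of two of $w_h$.

We analyse each step conditionally on the batches used before it. A statement holds with high probability if the probability that it fails while $\Omega$ holds is at most $d^{-3}$. We make $O(L^4)$ such statements over all trials and rounds, so their total failure probability is at most $d^{-1}$.

Let $a$ be a fixed vector with at most $s_0$ non-zero entries, and let $I$ be a union of fine slices. Since $\pr(y\in I)\ge1/n$,
\[
E[\exp\{(a^\T x)^2/(\kappa\|a\|_2^2)\}\mid y\in I]\le2n .
\]
By Jensen's inequality, the sub-Gaussian norm of $a^\T x$ given $y\in I$ is at most $CL^{1/2}\|a\|_2$. Now take disjoint sets $I$ of this kind and a batch of size $N$, and condition only on which of these sets each observation falls in. Provided that each count is at least half its mean, as it is on $\Omega$, the variables
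\begin{equation}\label{eq:noise}
\pr(y\in I)^{1/2}\,a^\T\{\bar x_I-E(x\mid y\in I)\}
\end{equation}
are independent and centred, with sub-Gaussian norm at most $C\|a\|_2(L/N)^{1/2}$.

\subsection{The fine slices}
Let $\bar m$ and $\tilde m$ be the conditional means of $x$ given the fine slice and the final slice. Let $\bar m_{(i)}$ be the value of $\bar m$ on the $i$th fine slice, and let $o_i$ be the $\ell_\infty$ oscillation of $m$ there. Since $2H_1\le n$, Assumption~\ref{ass:var} gives
\begin{equation}\label{eq:var}
\sum_io_i\le M,\qquad \sum_i\|\bar m_{(i+1)}-\bar m_{(i)}\|_\infty\le M.
\end{equation}
For the second bound, draw one point from each slice and apply Jensen's inequality.

Fix $v\in\cV$ with $v^\T\Sigma v=1$, so that $\|v\|_1\le(\kappa s)^{1/2}$ and $\|v^\T m\|_{L_2}^2\ge\lambda$. Put $\phi=v^\T(m-\bar m)$. By \eqref{eq:var},
\[
\|\phi\|_{L_2}^2\le\frac{2\kappa sM^2}{H_1}=\frac{2\kappa\lambda h_2}{H_1},\qquad \|\phi\|_{L_1}\le\frac{2(\kappa s)^{1/2}M}{H_1}.
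\]
By Jensen's inequality, $\phi$ is sub-Gaussian with a norm depending only on $\kappa$. Taking $u$ to be a large multiple of $\{\log(e/\lambda)\}^{1/2}$, we also have
\[
\|\phi\|_{L_2}^2\le u\|\phi\|_{L_1}+E(\phi^21_{|\phi|>u})\le C'\lambda h_1/H_1+\lambda/8,
\]
where $C'$ depends only on $\kappa$. As $H_1\ge C_1\min(h_1,h_2)$, one of the two bounds gives $\|\phi\|_{L_2}^2\le\lambda/4$. If $H=h_1$, then $\tilde m=\bar m$ and there are at most $(C_1+2)H$ slices, so the lemma follows from Pythagoras' theorem.

\subsection{The splitting rule}
Suppose now that $H=h_2^{2/3}\ell^{1/3}<h_1$. By \eqref{eq:noise} and a union bound, with high probability, replacing the sample means in \eqref{eq:split} by conditional expectations changes each statistic by at most $C\{L\ell/(nH)\}^{1/2}$. This is at most $\tau/2$ by \eqref{eq:adm}, because
\[
\frac{L\ell}{nH\tau^2}=\frac{C_1^2Ls}{n\lambda}\,\frac{h_2\ell}{H}=\frac{C_1^2Ls(H\ell)^{1/2}}{n\lambda}\le\epsilon.
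\]

If $I$ is split, the variation of $\bar m$ within $I$ is therefore at least $\tau H_0/2$. By \eqref{eq:var}, at most $2M/(\tau H_0)=2C_1h_2/H_0$ coarse slices are split. Each adds $r-1\le C_1h_2/H_0$ slices. Since $h_2^2\le H^3$, the total is at most $H_0+2C_1^2H\le4C_1^2H$.

Suppose that $I$ is not split, and fix a coordinate $j$. Let $p_i$ be the probability of the $i$th fine slice of $I$, and let $\mu_i$ and $\mu$ be the means of $x_j$ on that slice and on $I$. The sums $F_i=\sum_{h\le i}p_h(\mu_h-\mu)$ satisfy $|F_i|\le3\tau$ and $F_r=0$. Summation by parts gives
\[
\sum_{i=1}^rp_i(\mu_i-\mu)^2=\sum_{i=1}^{r-1}F_i(\mu_i-\mu_{i+1})\le3\tau\sum_{i=1}^{r-1}|\mu_i-\mu_{i+1}|.
\]
Summing over $I$ and using \eqref{eq:var}, we obtain $\|\bar m_j-\tilde m_j\|_{L_2}^2\le3\tau M$ for every $j$. Hence $\|v^\T(\bar m-\tilde m)\|_{L_2}^2\le3\kappa s\tau M\le\lambda/4$. By Pythagoras' theorem, $\|v^\T\tilde m\|_{L_2}^2\ge\lambda/2$, which proves the lemma.\hfill$\square$

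\section{Proof of Lemma~\ref{lem:select}}
We first bound the cross-products of slice means.

\begin{lemma}\label{lem:quad}
Suppose that there are at most $4C_1^2H$ slices, and that $\hat\Gamma,\hat\Gamma'$ come from two batches of size $N$. Let $a$ be fixed with at most $s_0$ non-zero entries, and let $t\ge1$. On $\Omega$, except with probability $8e^{-t}$,
\[
\bigl|a^\T\hat\Gamma(\hat\Gamma')^\T a-\|\Gamma^\T a\|_2^2\bigr|\le\tfrac18\|\Gamma^\T a\|_2^2+C\|a\|_2^2L\{(Ht)^{1/2}+t\}/N.
\]
\end{lemma}
\begin{proof}
Put $\gamma=\Gamma^\T a$, $\xi=(\hat\Gamma-\Gamma)^\T a$, $\xi'=(\hat\Gamma'-\Gamma)^\T a$ and $\sigma^2=\|a\|_2^2L/N$. The difference equals $\gamma^\T\xi+\gamma^\T\xi'+\xi^\T\xi'$. By \eqref{eq:noise} and Lemma~\ref{lem:aux}(ii), the first two terms are at most $C\sigma\|\gamma\|_2t^{1/2}$ in absolute value, and $\|\xi\|_2^2\le C\sigma^2(H+t)$. Given $\xi$, the same lemma yields $|\xi^\T\xi'|\le C\sigma\|\xi\|_2t^{1/2}$. The inequality between arithmetic and geometric means completes the proof.
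\end{proof}

By \eqref{eq:curve}, $\Gamma=\Sigma B$ with $B=V\Theta$, where $\Theta$ has columns $w_h^{1/2}E(V^\T x\mid y\in I_h)$. Lemma~\ref{lem:slice} gives $(\lambda/4)I_K\preceq\Theta\Theta^\T\preceq2I_K$. Let $S_*$ be a set of $s$ indices containing the non-zero rows of $V$. For the current set $S$, which has at most $Js$ elements, define
\[
B^S=\Sigma_{SS}^{-1}\Gamma_S,\qquad R=\Sigma(B-B^S),\qquad \cE(S)=\|\Sigma^{1/2}(B-B^S)\|_\F^2.
\]
The matrix $B^S$ minimizes the last expression among matrices supported on $S$, and $R_S=0$. Thus $\cE(S)\le\|B-B^S\|_\F\|R_{S_*}\|_\F\le\{\kappa\cE(S)\}^{1/2}\|R_{S_*}\|_\F$. For a set $T$ of $s$ indices, we may also compare $B^{S\cup T}$ with $B^S+R_T/\kappa$. These two observations give
\begin{equation}\label{eq:greedy}
\|R_{S_*}\|_\F^2\ge\cE(S)/\kappa,\qquad \cE(S\cup T)\le\cE(S)-\|R_T\|_\F^2/\kappa.
\end{equation}

Next we compare the $Q_j$ with the rows of $R$. The small batches have size $N\ge cn/L$. By \eqref{eq:cov}, with high probability, $\|\hat\Sigma_{SS}^{-1}\|_\op\le2\kappa$ and $\max_j\|a_j\|_2\le C$. Since $\|\Gamma_S\|_\op^2\le2\kappa$, the matrix $\tilde B=\hat\Sigma_{SS}^{-1}\Gamma_S$ then has bounded spectral norm. Both $\tilde B$ and $\tilde B-B^S$ have rank at most $K$, and \eqref{eq:cov} also gives $\|\tilde B-B^S\|_\F^2\le CK(|S|+\ell)/N$. Write
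\[
a_j^\T\Gamma-R_j=-(\hat\Sigma'_{jS}-\Sigma_{jS})\tilde B-\Sigma_{jS}(\tilde B-B^S).
\]
The matrix $\hat\Sigma'$ is independent of $\tilde B$. Bernstein's inequality and a net of the column space of $\tilde B$ show that, with high probability, the first term has squared norm at most $C(K+\ell)/N$ for every $j$. Since $\|\Sigma_{TS}\|_\op\le\kappa$ and $K\le s$, every set $T$ of $s$ indices satisfies
\[
\sum_{j\in T}\|a_j^\T\Gamma-R_j\|_2^2\le\frac{C\{s(K+\ell)+K(Js+\ell)\}}{N}\le\frac{CL^2s(K+\ell)}{n}\le\epsilon\lambda.
\]
Apply Lemma~\ref{lem:quad} to each $a_j$ with $t=C\ell$. By \eqref{eq:adm}, the last term in its bound is at most $\epsilon\lambda/s$. Hence, for all such $T$,
\[
\tfrac13\|R_T\|_\F^2-\epsilon\lambda\le\sum_{j\in T}Q_j\le3\|R_T\|_\F^2+\epsilon\lambda.
\]

The selected set $T$ maximizes the middle sum, so $\|R_T\|_\F^2\ge\|R_{S_*}\|_\F^2/9-\epsilon\lambda$. By \eqref{eq:greedy},
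\[
\cE(S\cup T)\le\{1-1/(9\kappa^2)\}\cE(S)+\epsilon\lambda.
\]
Initially $\cE(\emptyset)\le2K\le2n\lambda$, so $\cE(S)\le\lambda/8$ after $J$ rounds. Finally,
\begin{equation}\label{eq:weyl}
\Theta^\T\Theta=\Gamma_S^\T\Sigma_{SS}^{-1}\Gamma_S+(B-B^S)^\T\Sigma(B-B^S),
\end{equation}
and Weyl's inequality gives $\kappa\sigma_K(\Gamma_S)^2\ge\lambda/4-\cE(S)\ge\lambda/8$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:score}}
Let $(s,\lambda,M)$ be any admissible triple for which Steps 1 and 2 are completed with at most $4C_1^2H$ slices. We have $\hat K\le|S|\le Js\le Cs\ell$, so \eqref{eq:adm} implies
\begin{equation}\label{eq:small}
L^2(\hat K+\ell)\le\epsilon n\lambda.
\end{equation}

\subsection{The scores}
Let $A=\Gamma_S\Gamma_S^\T$ and $\delta=CL\{(Hs\ell)^{1/2}+s\ell\}/n$. Apply Lemma~\ref{lem:quad} with $t=Cs\ell$ to $a=(A+8\delta I)^{-1/2}u$, where $u$ ranges over a $1/4$-net of the unit sphere of $\RR^S$. With high probability, $|a^\T(\hat A-A)a|\le1/8$ for all these vectors. By Lemma~\ref{lem:aux}(iii),
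\begin{equation}\label{eq:sandwich}
\tfrac34A-2\delta I\preceq\hat A\preceq\tfrac54A+2\delta I,
\end{equation}
and $2\delta\le\lambda/(32\kappa)$ by \eqref{eq:adm}. The rank of $A$ is at most $K$, so $\hat K\le K$. For a correct triple, Lemma~\ref{lem:select} and \eqref{eq:sandwich} give $\hat K=K$.

Suppose that $\hat K\ge1$. Since $\|W\|_\op^2\le16\kappa/\lambda$, \eqref{eq:sandwich} gives $(2/5)I\preceq W^\T AW\preceq2I$. Put $f=W^\T\tilde m$ and $\zeta=\hat f-f$. Then
\begin{equation}\label{eq:f}
\tfrac15I\preceq E(ff^\T)\preceq4I.
\end{equation}
For a unit vector $u$, Jensen's inequality shows that $u^\T f$ has sub-Gaussian norm at most $C\lambda^{-1/2}$. The values of $u^\T\zeta$, multiplied by $\pi_h^{1/2}$, are the variables \eqref{eq:noise} with $a=Wu$. Lemma~\ref{lem:aux}(ii) and nets in $\RR^{\hat K}$ give, with high probability,
\begin{equation}\label{eq:zeta}
\sup_{\|u\|_2=1}\|u^\T\zeta\|_{L_2}^2\le\frac{CL(H+\hat K+\ell)}{n\lambda},\qquad
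\|E(f\zeta^\T)\|_\op^2\le\frac{CL(\hat K+\ell)}{n\lambda}\le\epsilon.
\end{equation}

\subsection{Feasibility}
We show that $B^*$ is feasible for \eqref{eq:convex}. By \eqref{eq:curve}, $\Sigma B^*=E(x\hat f^\T)$. Fix $j$ and a unit vector $u$. Then $(\hat\Sigma B^*-\hat Z)_ju$ is a signed sum of the centred averages over $\cD_6$ of
\[
x_j\,x^\T B^*u,\qquad x_j\,u^\T f(y),\qquad x_j\,u^\T\zeta(y).
\]
Let $N=\lfloor n/12\rfloor$ and $t=C(\hat K+\ell)$. Each of the following bounds fails on $\Omega$ with probability at most $Ce^{-t}$.

The vector $B^*u$ has at most $s_*$ non-zero entries, and its norm is at most $\kappa^{1/2}\|u^\T\hat f\|_{L_2}$. By Bernstein's inequality, the first average is bounded by $C(1+\|u^\T\zeta\|_{L_2})(t/N)^{1/2}$.

For the second, choose $b^2=C\log(e/\lambda)$ so that the event $\{|x_j|\le b,\ |u^\T f|\le b\lambda^{-1/2}\}$ fails with probability at most $\lambda^2$. We use \eqref{eq:f} on this event and the Cauchy--Schwarz inequality off it. For integers $p\ge2$, this gives
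\[
E|x_ju^\T f|^p\le4b^2(b^2\lambda^{-1/2})^{p-2}+(Cp\lambda^{-1/2})^p\lambda\le p!\,Cb^2(Cb^2\lambda^{-1/2})^{p-2}.
\]
By Bernstein's inequality and \eqref{eq:small}, the second average is bounded by $Cb(t/N)^{1/2}$.

For the third, write $x_j=\{x_j-\tilde m_j(y)\}+\tilde m_j(y)$. Given the slice labels, the terms arising from the first part are independent, centred and sub-Gaussian. Since the counts are at most twice their means, these terms contribute at most $C\|u^\T\zeta\|_{L_2}(Lt/N)^{1/2}$. The second part contributes $\sum_h(\hat\pi_h-\pi_h)\phi_h$, where $\hat\pi_h$ is the observed proportion in $I_h$ and $\phi_h$ is the value there of $\phi=\tilde m_ju^\T\zeta$. Put $b'=\|\phi\|_{L_2}(N/t)^{1/2}$. The slices with $|\phi_h|\le b'$ contribute at most $C\|\phi\|_{L_2}(t/N)^{1/2}$, by Bernstein's inequality. The others contribute at most $\|\phi\|_{L_2}^2/b'$, because $|\hat\pi_h-\pi_h|\le\pi_h$ on $\Omega$. Since $|\tilde m_j|\le CL^{1/2}$, the third average is bounded by $C\|u^\T\zeta\|_{L_2}(Lt/N)^{1/2}$.

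By \eqref{eq:small} and \eqref{eq:zeta}, $L\|u^\T\zeta\|_{L_2}^2\le C\{1+HL^2/(n\lambda)\}$. None of these constants involves $C_2$. A union bound over $j$ and a net of vectors $u$ therefore shows that, for large $C_2$, $B^*$ is feasible with high probability.

\subsection{The estimation error}
Put $\Delta=\hat B-B^*$, and let $S_*$ be a set of $s_*$ indices containing the non-zero rows of $V$. Optimality of $\hat B$ gives $\sum_{j\notin S_*}\|\Delta_j\|_2\le\sum_{j\in S_*}\|\Delta_j\|_2$. Since both matrices are feasible,
\[
\|\hat\Sigma^{1/2}\Delta\|_\F^2\le2\rho\sum_j\|\Delta_j\|_2\le4\rho s_*^{1/2}\|\Delta\|_\F.
\]
Let $q=\lceil64\kappa^2s_*\rceil$. By \eqref{eq:cov} and a union bound, with high probability all principal submatrices of $\hat\Sigma$ of order $s_*+q$ have eigenvalues in $[1/(2\kappa),2\kappa]$. Order the rows of $\Delta$ outside $S_*$ by decreasing norm. Let $T_0$ consist of $S_*$ and the first $q$ of these rows, and let $T_1,T_2,\ldots$ be the subsequent blocks of $q$ rows. Then
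\[
\sum_{i\ge1}\|\Delta_{T_i}\|_\F\le q^{-1/2}\sum_{j\notin S_*}\|\Delta_j\|_2\le\|\Delta_{T_0}\|_\F/(8\kappa).
\]
It follows that $\|\hat\Sigma^{1/2}\Delta\|_\F\ge(3/4)(2\kappa)^{-1/2}\|\Delta_{T_0}\|_\F\ge c\|\Delta\|_\F$. Hence $\|\Delta\|_\F\le Cs_*^{1/2}\rho$, which proves (i).

For a correct triple, this bound holds with $s_*=s$. We have $f=W^\T\Sigma V\tilde\theta$, and the $K\times K$ matrix $W^\T\Sigma V$ is invertible by \eqref{eq:f}. Let $G$ be its inverse. Lemma~\ref{lem:slice} and \eqref{eq:f} give $4GG^\T\succeq(\lambda/2)I_K$. Since $\hat f$ is constant on slices,
\[
B^*=VG\{E(ff^\T)+E(f\zeta^\T)\}.
\]
Now $\sigma_K(V)\ge\kappa^{-1/2}$, so \eqref{eq:f} and \eqref{eq:zeta} give $\sigma_K(B^*)\ge c\lambda^{1/2}$. Finally, $K+\ell\le2s\ell$, and therefore
\[
\frac{s\rho^2}{\lambda}\le\frac{CLs(K+\ell)}{n\lambda}+\frac{CL^2s^2H\ell}{(n\lambda)^2}\le\epsilon.
\]
Thus $\sigma_K(\hat B)\ge\sigma_K(B^*)-\|\Delta\|_\F\ge c\lambda^{1/2}$, which proves (ii).\hfill$\square$

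\section{Proofs of Theorem~\ref{thm:upper}, Corollary~\ref{cor} and Proposition~\ref{prop}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Round $s$ and $M$ up, and $\lambda$ down, to powers of two. This changes $H$ by a bounded factor, so the resulting triple is correct when $C$ is large. Let $\rho_0$ be its value of $\rho$. By Lemma~\ref{lem:score}, the largest $\hat K$ equals $K$, and the selected trial has $\sigma_K(\hat B)/\rho\ge c\lambda^{1/2}/\rho_0$. In particular, $\hat\cV$ has dimension $K$. The columns of $B^*$ lie in $\cV$, so
\[
D(\cV,\hat\cV)=2^{1/2}\|(I-P_\cV)P_{\hat\cV}\|_\F\le\frac{2^{1/2}\|\hat B-B^*\|_\F}{\sigma_K(\hat B)}\le\frac{Cs^{1/2}\rho}{\sigma_K(\hat B)}\le C\Bigl(\frac s\lambda\Bigr)^{1/2}\rho_0.
\]
This is \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
With $M=n^{1/4}$, the inequality $n\ge CL^2(s/\lambda)(H\ell)^{1/2}$ follows from either of
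\[
n^{7/8}\ge CL^{9/4}\ell^{1/2}s^{5/4}\lambda^{-3/2},\qquad n^{5/6}\ge CL^2\ell^{2/3}(s/\lambda)^{4/3}.
\]
Condition (a) implies one of these. As $n_*\ge s/\lambda$, it implies \eqref{eq:n}. Under (b), $s/\lambda\le\{n/(C\ell)\}^{1/2}$ and $H\le h_1\le n^{3/4}L^{1/2}$. Hence
\[
L^2(s/\lambda)\{\ell+(H\ell)^{1/2}\}\le C^{-1/2}L^2\{(n\ell)^{1/2}+(nH)^{1/2}\},
\]
which is at most an absolute constant times $C^{-1/2}n$. Again \eqref{eq:n} holds. In both cases the argument for \eqref{eq:sizes} gives $HL^2/n\le Cn^{-1/7}$, and we substitute this into \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Here constants may depend on $\lambda$. Run Algorithm~\ref{alg} once, with $H$ set equal to $h_1\le Cn^{3/4}$. Every coarse slice is split, so Lemma~\ref{lem:slice} needs only the bound on $H_1$ in \eqref{eq:sizes}, which holds. Omit Step 2. Instead, compute $\hat A$ for every set $S$ of size $s$, and keep a set with the largest $\hat K$.

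The choice $t=Cs\ell$ makes \eqref{eq:sandwich} hold for all these sets at once, and the assumed sample size gives $\delta\le\epsilon\lambda$ and \eqref{eq:small}. By \eqref{eq:weyl}, a set containing the active covariates has $\sigma_K(\Gamma_S)^2\ge\lambda/(4\kappa)$. The largest $\hat K$ is therefore $K$. The rest of the proof of Lemma~\ref{lem:score} applies with $\rho^2\le C(K+\ell)/n$, and the display in the proof of Theorem~\ref{thm:upper} gives the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
We turn an estimator into a test for the problem in Conjecture~\ref{conj}. The passage from bits to normal variables follows \citet{ma2015}, and the cloning and the rotation of blocks follow \citet{brennan2020}.

\subsection{Choice of parameters}
We may assume that $\eta\le1/2$. Let $g$ be the largest power of two not exceeding $\bar H/16$. Since $s^{1/2}\le\bar H\le s^{O(1)}$, there is a fixed $\eta'\in(0,1/4)$ with $g^{\eta'}\le s^{\eta/2}$. Let $k$ be the largest power of two not exceeding $g^{1/2-\eta'}$. Conjecture~\ref{conj} applies to $(g,d,k,s)$.

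Let $w$ be the smallest member of $\{1,2,4,\ldots\}$ with $p=kw/g\ge2\lambda$. Then $w$ divides $g/k$, and $p\le\max(4\lambda,g^{-1/2})$. Put
\[
\alpha=(2\lambda/p)^{1/2}\le1,\qquad N_0=\lceil2n/g+(\log s)^2\rceil,\qquad \mu^2=\frac{\alpha^2wN_0}{s}=\frac{2\lambda gN_0}{ks}.
\]
The inequalities $\bar H\le n^{1/4}s^{1/2}/\lambda$ and $n\le(s/\lambda)\bar H^{1/2}$ give $\bar H\le s^{6/7}\lambda^{-10/7}$, so $\lambda g^{1/2}\le s^{3/7}$. Consequently,
\begin{equation}\label{eq:mu}
\mu^2\le Cg^{\eta'}\Bigl\{\frac{n\lambda}{sg^{1/2}}+\frac{\lambda g^{1/2}(\log s)^2}{s}\Bigr\}\le Cs^{-\eta/2}.
\end{equation}

\subsection{The reduction}
Let $\mu_0=1/\log s$. Let $P_1$ and $P$ be the laws $N(\mu_0,1)$ and $N(0,1)$, each conditioned on $|z|\le1/(4\mu_0)$. For large $s$ their density ratio is at most two, so $P_0=2P-P_1$ is a probability law, which can be sampled by rejection. Replace each bit $b$ of the input by an independent draw from $P_b$. Up to a total variation error of $Cgd\exp\{-c(\log s)^2\}=o(1)$, the result is a matrix of independent standard normal variables under the null hypothesis. Under the alternative, given the planted rows $\mathcal R$ and columns $\mathcal S$, its mean is shifted by $\mu_01_{\mathcal R}1_{\mathcal S}^\T$. From now on we treat these laws as exact.

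A draw from $N(a,I)$ can be turned into $q$ independent draws from $N(q^{-1/2}a,I)$. To do so, stack it with $q-1$ standard normal vectors and multiply by an orthogonal matrix whose first column has all entries $q^{-1/2}$. We use this with $q=2$ to obtain matrices $Z$ and $Z'$, and set $Z'$ aside. By \eqref{eq:mu}, $\mu\le2^{-1/2}\mu_0$ for large $s$. Rescaling $Z$ and adding independent normal noise thus makes its mean $\mu1_{\mathcal R}1_{\mathcal S}^\T$, with unit variances.

Divide the rows of $Z$ into consecutive blocks of size $w$, and multiply each block by an orthogonal Hadamard matrix with entries $\pm w^{-1/2}$. The noise keeps its law, and each block contains at most one planted row. Hence exactly $kw$ rows now have mean $\pm\mu w^{-1/2}1_{\mathcal S}$, and the others have mean zero. Clone each row into $N_0$ copies. These have mean $\pm\alpha v$ or zero, where $v=s^{-1/2}1_{\mathcal S}$.

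For $i=1,\ldots,n$, draw a uniform row index $j_i$ and a uniform sign $\varepsilon_i$. Let $y_i=\varepsilon_ij_i/g$, and let $x_i$ be $\varepsilon_i$ times an unused copy of row $j_i$. The probability of running out of copies is at most $g\exp\{-c(\log s)^2\}=o(1)$. Under the alternative, given $\mathcal R$ and $\mathcal S$, the output is thus within $o(1)$ in total variation of a random sample from
\begin{equation}\label{eq:hard}
x=a(y)v+\xi,
\end{equation}
where $\xi\sim N(0,I_d)$ is independent of $y$. The function $a$ is odd. It has absolute value $\alpha$ at a fraction $p$ of the $2g$ values of $y$, and vanishes elsewhere.

\subsection{The assumptions and the test}
In \eqref{eq:hard}, $x$ has mean zero and $x-vv^\T x$ is independent of $(v^\T x,y)$. So $\cV$ is spanned by $v$, and the linearity condition holds. We have $\Sigma=I_d+2\lambda vv^\T$, and the generalized eigenvalue is $2\lambda/(1+2\lambda)\in[\lambda,2\lambda]$. For every unit vector $u$, $E\exp\{(u^\T x)^2/8\}\le2^{1/2}e^{1/4}<2$. The variation of $m$ is at most
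\[
4gp\alpha s^{-1/2}=4g(2\lambda p/s)^{1/2}\le4s^{-1/2}\max\{8^{1/2}g\lambda,\ (2\lambda)^{1/2}g^{3/4}\}\le M,
\]
because $g\le\bar H/16$. Thus \eqref{eq:hard} belongs to the class in the theorem.

Suppose that an estimator with the stated guarantee exists, and apply it to the generated sample. If its output is a line, let $\hat v$ be a unit vector spanning it, and otherwise let $\hat v=e_1$. Reject the null hypothesis when $|g^{-1/2}1_g^\T Z'\hat v|>\log s$.

Under the null hypothesis, $Z'$ is independent of $\hat v$, so the statistic inside the absolute value is standard normal. Under the alternative, $D(\cV,\hat\cV)\le1/2$ with probability tending to one. On that event $\hat\cV$ is a line and $|\hat v^\T v|\ge1/2$. Given $\mathcal R$, $\mathcal S$ and $\hat v$, the statistic is then normal with unit variance, and its mean has absolute value at least
\[
c\mu_0k(s/g)^{1/2}\ge cs^{1/4}/\log s.
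\]
Both error probabilities tend to zero, and the test runs in polynomial time. This contradicts Conjecture~\ref{conj}.\hfill$\square$

\section{Auxiliary Lemmas}
Part (i) below is Bernstein's inequality \citep[Theorem 2.10]{boucheron2013}. The other parts can be found in \citet[Chapters 2--4]{vershynin2018}.

\begin{lemma}\label{lem:aux}
Let $t\ge1$. There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] Suppose that $E|Z|^p\le p!\,\sigma^2b^{p-2}$ for all integers $p\ge2$. The mean of $N$ independent copies of $Z$ is within $C\{\sigma(t/N)^{1/2}+bt/N\}$ of $E(Z)$ with probability at least $1-2e^{-t}$. For a product of two sub-Gaussian variables, $\sigma$ and $b$ can be taken to be $C$ times the product of their sub-Gaussian norms.
\item[(ii)] Let $\xi\in\RR^q$ have independent centred entries with sub-Gaussian norm at most $\sigma$, and let $u$ be fixed. Each of $|u^\T\xi|\le C\sigma\|u\|_2t^{1/2}$ and $\|\xi\|_2^2\le C\sigma^2(q+t)$ holds with probability at least $1-2e^{-t}$.
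\item[(iii)] The unit sphere of $\RR^q$ has a $1/4$-net with at most $9^q$ points. The norm of a linear, bilinear or symmetric quadratic form is at most twice its largest absolute value on such nets.
\end{enumerate}
\end{lemma}

Under Assumption~\ref{ass:design}, parts (i) and (iii) have the following consequence. For a fixed set $T$ with $|T|\le s_0$ and a batch of size $N\ge|T|+t$,
\begin{equation}\label{eq:cov}
\|(\hat\Sigma-\Sigma)_{TT}\|_\op\le C\{(|T|+t)/N\}^{1/2}
\end{equation}
with probability at least $1-2e^{-t}$, where $C$ depends only on $\kappa$.

\end{document}
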